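\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\hV}{\widehat V}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Degrees of Freedom for Stacked Triple Differences]{Degrees of Freedom for Stacked Triple Differences:\\ A Finite-Sample Bound for Cluster-Robust\\ $t$-Statistics with Gaussian Errors}
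\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stacked triple differences (DDD) reuses comparison clusters across sub-experiments, and its standard errors are justified by letting every cohort grow. I give a finite-sample theory that applies to any linear estimator. Suppose clusters are independent and Gaussian, each with its own unrestricted covariance matrix. Take a quadratic variance estimator that is never biased downward. Let $1/\nu$ be its \emph{coherence}, the largest normalized interaction between two clusters, which is computed from the design alone. I prove that the two-sided Student critical value with $\nu$ degrees of freedom is valid at every level up to $2\Phi(-\sqrt3)\approx0.083$. The bound is attained for each integer $\nu$, and the range of levels cannot be enlarged. On this range, the Bakirov--Sz\'ekely theorem, the two-sample theorem of Ibragimov and M\"uller, and Hansen's Cauchy bound for the jackknife are special cases. For stacked DDD I obtain closed-form valid intervals when each cohort has at least two clusters, and for single-cluster stacks with shared controls and a common mean effect. In any regression whose maximal cluster leverage tends to zero, I construct intervals that are valid for all covariance matrices and, under bounded heteroskedasticity, asymptotically as short as the known-variance interval.
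\end{abstract}

\maketitle

\section{Motivation and Introduction}\label{sec:intro}

Under staggered adoption, the three-way fixed-effects regression for triple differences (DDD) compares treated units with already-treated ones \citep{strezhnev,ortiz}. \citet{hsieh} avoids this by carrying the stacking approach of \citet{cengiz} and \citet{wing} over to DDD. Each cohort receives its own clean sub-experiment, and the resulting estimates are averaged with known weights. Stacks usually share comparison units, so they are dependent. Hsieh handles this dependence with cluster-robust standard errors, under asymptotics in which every cohort becomes large.

When policies are adopted by states or countries, cohorts are seldom large. Many contain a handful of clusters and some contain one, as in the divorce-law application of \citet{chaudhuri}. Clusters also differ in size, volatility and persistence. This raises a basic question: which critical value makes a cluster-robust interval valid in the sample at hand, whatever the covariance matrix of each cluster?

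Even with Gaussian errors, I know of closed-form answers in only three cases. For the mean of $n$ independent observations with arbitrary variances, \citet{bs} prove that the usual $t_{n-1}$ critical value is valid at levels up to $0.083$. This theorem underlies the method of \citet{im10}. For a difference of two means, \citet{im16} build on \citet{bakirov} to justify the degrees of freedom of the smaller sample. Their result rests on a numerical verification, and covers samples of size at most $50$ and a grid of levels. For general regressions, \citet{hansen} shows that a jackknife variance estimator is never biased downward and that its $t$-statistic obeys a Cauchy bound. That bound requires the critical value $12.71$ at the $5\%$ level, however many clusters there are.

This paper shows that the three results are instances of one inequality. A quadratic variance estimator has a matrix with one block for each pair of clusters. The diagonal blocks determine whether it can be biased downward. The off-diagonal blocks determine how far a shock to one cluster can conceal a shock to another. I call the largest normalized off-diagonal block the \emph{coherence}. Theorem~\ref{thm:main} states that, for independent Gaussian clusters and levels up to $0.083$,
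\begin{quote}
\emph{a variance estimator that is never biased downward, and has coherence at most $1/\nu$, can be used with Student critical values on $\nu$ degrees of freedom.}
\end{quote}
The sample variance has coherence $1/(n-1)$, which gives the Bakirov--Sz\'ekely theorem with a new proof. Coherence never exceeds one, which gives the Cauchy bound at these levels. The two-sample result follows for all sample sizes and for any number of samples. Theorem~\ref{thm:sum} adds that independent parts of an estimator may each keep their own degrees of freedom. This extends the classical bounds of \citet{banerjee} and \citet{mickey}, which assume equal variances within each sample.

I draw three consequences, all for Gaussian errors and the same range of levels. First, if each cohort has at least two clusters, the stacked DDD estimator has a closed-form interval whose worst-case coverage is exactly nominal. Cohort effects and the sharing of controls are unrestricted. Second, suppose that each stack has one treated cluster, all stacks share a control pool, and the mean effect is common. The natural $5\%$ test can then reject a true null $17\%$ of the time, however many stacks there are. One additional term in the standard error, with a Student critical value, restores validity. Third, every regression with maximal cluster leverage $h<1/64$ admits an explicit interval that is valid for all covariance matrices. Under bounded heteroskedasticity, its expected length is within a factor $1+O(h^{1/3})$ of the known-variance length.

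Other approaches to few clusters give different guarantees. The degrees-of-freedom corrections of \citet{bell} and \citet{ik} are approximations under a working covariance model. \citet{pp} give conditions under which size-controlling critical values exist under heteroskedasticity, and compute them by numerical search. \citet{conley} restrict heterogeneity across clusters, while \citet{crs} and \citet{hagemann} use randomization tests with a one-sample or two-sample structure.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:practice} examines conventional standard errors. Section~\ref{sec:main} states the general results, Section~\ref{sec:ddd} applies them to stacked DDD, and Section~\ref{sec:numbers} reports the implied interval lengths. Proofs are in the appendices.

\section{Setup and Assumptions}\label{sec:setup}

\subsection{Notation}

There are $n$ clusters. Cluster $i$ contributes a vector $Y_i=\mu_i+\varepsilon_i$, whose dimension may depend on $i$. The mean $\mu=(\mu_1,\dots,\mu_n)$ lies in a known linear space $\mathcal M$. The design, including adoption dates and aggregation weights, is treated as fixed. The estimator and its target are
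\[
\hth=\sum_{i=1}^n v_i'Y_i~,\qquad \theta=\sum_{i=1}^n v_i'\mu_i~,
\]
for known vectors $v_i$. A \emph{quadratic variance estimator} is $\hV=Y'AY$, where $A$ is a known positive semidefinite matrix with $A\mu=0$ for all $\mu\in\mathcal M$. Thus $\hV=\varepsilon'A\varepsilon$. I write $A_{ij}$ for the block of clusters $i$ and $j$, and $\|u\|_i=(u'A_{ii}u)^{1/2}$. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{defn}[Conservativeness and coherence]\label{def:coh}
$\hV$ is \emph{conservative} for $\hth$ if $v_iv_i'\preceq A_{ii}$ for every $i$. Its \emph{coherence} is the smallest $\rho\ge0$ such that
\[
|u'A_{ij}w|\le\rho\,\|u\|_i\|w\|_j\qquad\text{for all } i\ne j\text{ and all }u,w~.
\]
\end{defn}

For independent clusters with covariance matrices $\Sigma_i$, the bias of $\hV$ is $\sum_i\tr\{(A_{ii}-v_iv_i')\Sigma_i\}$. So ``conservative'' means precisely that $\hV$ is never biased downward. The coherence is the largest singular value of the matrices $A_{ii}^{-1/2}A_{ij}A_{jj}^{-1/2}$, using generalized inverses, and lies in $[0,1]$. The name is borrowed from sparse approximation \citep{donoho}.

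For a level $\alpha$ and a real $\nu>0$, let $c_\nu$ be the two-sided Student critical value, so that $\Prob(|t_\nu|>c_\nu)=\alpha$. Let $z$ be the corresponding normal critical value.

\subsection{Assumptions}

\begin{assumption}[Independent Gaussian clusters]\label{as:gauss}
The $\varepsilon_i$ are independent and $\varepsilon_i\sim\mathcal N(0,\Sigma_i)$. The matrices $\Sigma_i$ are unknown, unrestricted and possibly singular.
\end{assumption}

\begin{assumption}[Level]\label{as:level}
$0<\alpha\le2\Phi(-\sqrt3)=0.0832\ldots$, that is, $z^2\ge3$.
\end{assumption}

Assumption~\ref{as:gauss} allows any heteroskedasticity across clusters and any dependence within them. Normality is a real restriction. It is a natural approximation when $Y_i$ consists of averages over many units. The coverage bounds below hold for every $(\Sigma_1,\dots,\Sigma_n)$, so they also hold when these matrices are random and Assumption~\ref{as:gauss} holds conditionally on them. This includes multivariate Student errors and common volatility shocks.

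In the DDD applications, cluster $i$ enables treatment at date $S_i\in\{2,\dots,T,\infty\}$. I take $Y_{i,t}$ to be the mean outcome of its eligible units minus that of its ineligible units.

\begin{assumption}[DDD mean structure]\label{as:ddd}
$\E Y_{i,t}=\psi_i+\eta_t+\ATT(S_i,t)\one\{t\ge S_i\}$ for unknown $\psi_i$, $\eta_t$ and $\ATT(g,t)$.
\end{assumption}

This is a cluster-level form of the parallel changes-in-trends, no-anticipation and no-spillover conditions of \citet{hsieh}. A cluster's realized effect may differ from its cohort mean $\ATT(g,t)$, and the deviation is part of $\varepsilon_i$. Section~\ref{sec:main} does not use Assumption~\ref{as:ddd}.

\begin{ex}[Cohort stacks]\label{ex:cohort}
Let cohort $s$ have $n_s$ clusters with average $\overline Y_s$. At event time $e\ge0$, stack $g$ compares $\overline Y_{g,g+e}-\overline Y_{g,g-1}$ with the same change in cohorts still untreated at $g+e$. Averaging stacks with fixed weights $\omega_g$ and collecting terms by cohort gives
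\[
\hth=\sum_s\ell_s'\overline Y_s~,\qquad\theta=\sum_g\omega_g\ATT(g,g+e)~,
\]
where the entries of each $\ell_s\in\R^T$ sum to zero. A cohort may be treated in one stack and serve as a control in many. When clusters in a cohort have equal cell counts, this includes Hsieh's saturated regression and the alternative aggregations in that paper. Discard cohorts with $\ell_s=0$. Let $\widehat\sigma_s^2$ be the sample variance, with divisor $n_s-1$, of the scores $\ell_s'Y_i$ in cohort $s$.
\end{ex}

\begin{ex}[Single-cluster stacks]\label{ex:single}
There are $n_1\ge2$ treated clusters $j$, with adoption dates $g_j$, and $n_0\ge2$ never-treated clusters $k$ shared by all stacks. Assume $\ATT(g_j,g_j+e)=\theta$ for every $j$. Put $\Delta_{ij}=Y_{i,g_j+e}-Y_{i,g_j-1}$. Let $\overline\Delta_{k\cdot}$, $\overline\Delta_{\cdot j}$ and $\overline\Delta$ be the row, column and overall means of the $n_0\times n_1$ table $(\Delta_{kj})$ of control changes. The stack estimates are $\hth_j=\Delta_{jj}-\overline\Delta_{\cdot j}$, and $\hth$ is their average. Define
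\[
s_1^2=\frac{\sum_j(\hth_j-\hth)^2}{n_1-1},\qquad
s_0^2=\frac{\sum_k(\overline\Delta_{k\cdot}-\overline\Delta)^2}{n_0-1},\qquad
s_{01}^2=\frac{\sum_{k,j}(\Delta_{kj}-\overline\Delta_{k\cdot}-\overline\Delta_{\cdot j}+\overline\Delta)^2}{(n_0-1)(n_1-1)}~.
\]
\end{ex}

Example~\ref{ex:single} needs some restriction on mean effects. If a cluster has its own unrestricted effect, $A$ must annihilate a direction to which $\hth$ responds, and no conservative $\hV$ exists.

\section{The Practice of Clustering in Stacked Designs}\label{sec:practice}

In Example~\ref{ex:cohort}, the plug-in cluster-robust variance is $\sum_s(n_s-1)\widehat\sigma_s^2/n_s^2$. Suppose one cohort of $m$ identically distributed clusters supplies all the noise. The normal test then rejects a true null with probability $\Prob(|t_{m-1}|>z\sqrt{(m-1)/m})$. At the $5\%$ level this is $0.40$ for $m=2$ and $0.15$ for $m=5$. This problem is well known.

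Shared controls create a second problem, which does not disappear as the sample grows. In Example~\ref{ex:single}, the natural variance estimator is
\[
\hV_0=s_1^2/n_1+s_0^2/n_0~.
\]
It is conservative. It is also the delete-one-cluster jackknife, up to factors $n_1/(n_1-1)$ and $n_0/(n_0-1)$ on its two terms.

\begin{prop}[Shared controls can conceal a shock]\label{prop:fail}
In Example~\ref{ex:single}, let the adoption dates be distinct. For all $n_0,n_1\ge2$ and every $c>1$, there are errors satisfying Assumption~\ref{as:gauss} for which
\[
\Prob\big(|\hth-\theta|>c\,\hV_0^{1/2}\big)=\pi^{-1}\arcsin(1/c)~.
\]
\end{prop}

At $c=1.96$ this probability is $0.17$, and a valid $5\%$ test needs $c\ge6.39$. In the construction, a shock to one treated cluster moves $\hth$. A shock to a very noisy control leaves $\hth$ unchanged but pulls the stack estimates back together, so the standard error is small. The diagonal blocks of $A$ cannot detect this possibility. Coherence does.

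\section{How Many Degrees of Freedom Does a Standard Error Have?}\label{sec:main}

\subsection{The Main Inequality}

\begin{theorem}[Student bound]\label{thm:main}
Let Assumptions~\ref{as:gauss} and~\ref{as:level} hold. If $\hV$ is conservative for $\hth$ and has coherence at most $1/\nu$ for a real $\nu\ge1$, then
\begin{equation}\label{eq:main}
\Prob\big(|\hth-\theta|>c_\nu\hV^{1/2}\big)\le\alpha~.
\end{equation}
The coherence condition can be replaced by the weaker condition
\begin{equation}\label{eq:weak}
\big|c_\nu^2\,u'A_{ij}w-(v_i'u)(v_j'w)\big|\le(1+c_\nu^2/\nu)\,\|u\|_i\|w\|_j\qquad\text{for all }i\ne j\text{ and all }u,w~.
\end{equation}
\end{theorem}

The theorem does not require $\hth$ and $\hV$ to be independent. It places no limit on the number of periods, strata or nuisance parameters. The next result prevents one small cohort from setting the critical value for the whole estimator.

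\begin{theorem}[Combining independent parts]\label{thm:sum}
Let Assumptions~\ref{as:gauss} and~\ref{as:level} hold. Partition the clusters into sets indexed by $s$, and let $\hth_s$ be the part of $\hth$ contributed by set $s$. Suppose $\hV_s$ uses only set $s$, is conservative for $\hth_s$, and has coherence at most $1/\nu_s$, where $\nu_s\ge1$. Then
\[
\Prob\Big((\hth-\theta)^2>\sum_sc_{\nu_s}^2\hV_s\Big)\le\alpha~.
\]
\end{theorem}

\begin{prop}[Sharpness]\label{prop:sharp}
(i) For each integer $\nu\ge1$, equality holds in \eqref{eq:main} for some design and errors satisfying the hypotheses of Theorem~\ref{thm:main}. (ii) If $2\Phi(-\sqrt3)<\alpha<1$, the conclusion of Theorem~\ref{thm:main} fails for every sufficiently large integer $\nu$.
\end{prop}

So for integer $\nu$, no smaller critical value can be based on coherence alone. A particular design may still permit a smaller one.

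The proof has two parts. Non-coverage is the event that a Gaussian quadratic form is negative. After scaling, this form has eigenvalues $-1$ and $\lambda_j\ge0$. The first part shows that $\nu/c_\nu^2$ is convex in $\nu$. A tangent line then supplies constants $C$ and $\gamma$ such that non-coverage is at most $\alpha$ whenever $\sum_j\lambda_j/(1+\gamma\lambda_j)\ge C$. The second part verifies this trace inequality. Low coherence allows the relevant inverse matrix to be bracketed by two multiples of one diagonal matrix, and the bracket is exactly tight enough.

\subsection{Consequences for Regression}

Suppose that for each $i$ there is a linear unbiased estimator $\hth_{(i)}$ of $\theta$ that does not use $Y_i$. The coefficient of $Y_i$ in $\hth-\hth_{(i)}$ is $v_i$, so the jackknife $\sum_i(\hth-\hth_{(i)})^2$ is conservative, as in \citet{hansen}. If its coherence is $\rho>0$, Theorem~\ref{thm:main} replaces the Cauchy critical value $c_1$ by $c_{1/\rho}$.

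Proposition~\ref{prop:fail} shows that the jackknife need not have low coherence. The next result constructs an estimator that does. Let $H$ be the orthogonal projection onto $\mathcal M$, let $\widehat\varepsilon=(I-H)Y$, and let $h=\max_i\lambda_{\max}(H_{ii})$ be the maximal cluster leverage. Fixed effects nested in clusters should first be removed, by replacing $Y_i$ with contrasts orthogonal to them.

\begin{theorem}[Regressions with small leverage]\label{thm:reg}
Let Assumptions~\ref{as:gauss} and~\ref{as:level} hold, and let $\nu\ge1$ satisfy $4\nu^2h<1$. There is a block-diagonal $W\succeq0$, obtained by iteration from zero, such that
\begin{equation}\label{eq:W}
W_{ii}=v_iv_i'+4\nu^2(HWH)_{ii}\qquad\text{for all }i~.
\end{equation}
The estimator $\hV=\{1-1/(2\nu)\}^{-2}\,\widehat\varepsilon'W\widehat\varepsilon$ satisfies \eqref{eq:main}. If in addition $\sigma^2I\preceq\Sigma_i\preceq r\sigma^2I$ for all $i$ and some $\sigma^2>0$, then
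\begin{equation}\label{eq:length}
\E\hV\le\Big(\frac{2\nu+1}{2\nu-1}\Big)^2\Big(1+\frac{4r\nu^2h}{1-4\nu^2h}\Big)\Var(\hth)~.
\end{equation}
\end{theorem}

For $0<h<1/64$, take $\nu=h^{-1/3}$, and recall that $c_\nu=z+O(1/\nu)$. For fixed $\alpha$ and $r$, the expected half-length is then at most $\{1+O(h^{1/3})\}\,z\Var(\hth)^{1/2}$. The bound $r$ enters only this statement about length. Neither the construction nor its coverage depends on it.

\section{Inference for Stacked Triple Differences}\label{sec:ddd}

\subsection{Cohorts with at Least Two Clusters}

\begin{theorem}[Cohort stacks]\label{thm:cohort}
In Example~\ref{ex:cohort}, let Assumptions~\ref{as:gauss}--\ref{as:ddd} hold and let every $n_s\ge2$. The interval
\begin{equation}\label{eq:cohortci}
\hth\pm\Big(\sum_sc_{n_s-1}^2\,\frac{\widehat\sigma_s^2}{n_s}\Big)^{1/2}
\end{equation}
covers $\theta$ with probability at least $1-\alpha$. Its worst-case coverage is exactly $1-\alpha$, and it falls below $1-\alpha$ if any multiplier $c_{n_s-1}$ is reduced.
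\end{theorem}

The score $\ell_s'Y_i$ adds up cluster $i$'s contributions to all stacks, so any pattern of shared controls is covered. Interval \eqref{eq:cohortci} is the one that \citet{banerjee} proposed for $k$ normal samples. What is new is that clusters in the same cohort may have different variances. Replacing every multiplier by the largest one gives the statistic of \citet{im16}, now for any number of samples of any size.

\begin{remark}[Unequal cluster weights]
Suppose a cohort's scores $X_i$ are averaged with unequal weights $w_i$. Choose $\nu\ge1$ and positive $o_i\ge w_i^2$ whose shares $p_i=o_i/\sum_jo_j$ are at most $1/(\nu+1)$. Then $(1+1/\nu)\min_m\sum_io_i(X_i-m)^2$ is conservative. Its coherence is $\max_{i\ne j}\{p_ip_j/((1-p_i)(1-p_j))\}^{1/2}\le1/\nu$, so it can serve as $\hV_s$ in Theorem~\ref{thm:sum}.
\end{remark}

\subsection{One Treated Cluster per Stack}

\begin{theorem}[Single-cluster stacks with shared controls]\label{thm:single}
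In Example~\ref{ex:single}, let Assumptions~\ref{as:gauss}--\ref{as:ddd} hold. Fix $\nu$ with $2\le\nu\le\min(n_0,n_1)-1$, and set
\begin{equation}\label{eq:singleV}
\hV=\frac{s_1^2}{n_1}+\frac{s_0^2}{n_0}+(\kappa_\nu-1)\frac{s_{01}^2}{n_0n_1}~,\qquad\kappa_\nu=\frac{\nu^2c_\nu^2}{2\nu+c_\nu^2}~.
\end{equation}
Then $\hth\pm c_\nu\hV^{1/2}$ covers the common mean effect $\theta$ with probability at least $1-\alpha$. If in addition all $\Delta_{jj}$ and $\Delta_{kj}$ have variances in $[\sigma^2,r\sigma^2]$ for some $\sigma^2>0$, then
\begin{equation}\label{eq:singlelength}
\E\hV\le\Big(1+\frac{r\kappa_\nu n_1}{n_0(n_1-1)}\Big)\Var(\hth)~.
\end{equation}
\end{theorem}

The third term in \eqref{eq:singleV} measures the control-by-stack variation that causes the failure in Proposition~\ref{prop:fail}. The constant $\kappa_\nu$ grows like $z^2\nu/2$. Hence, for fixed $r$, the interval is asymptotically as short as the known-variance interval when $\nu\to\infty$ and $\nu/n_0\to0$.

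\section{Numerical Illustration}\label{sec:numbers}

Table~\ref{tab:length} evaluates the length bound implied by \eqref{eq:singlelength} at the $5\%$ level with $r=1$. The known-variance benchmark is $1.96$. Without the third term in \eqref{eq:singleV}, and with distinct adoption dates, validity would require a critical value of at least $6.39$ in every row.

\begin{table}[ht]
\centering
\caption{Upper bounds on the expected half-length in Theorem~\ref{thm:single}, in units of $\Var(\hth)^{1/2}$}\label{tab:length}
\begin{tabular}{rrrrrc}
\toprule
Stacks $n_1$ & Controls $n_0$ & $\nu$ & $c_\nu$ & $\kappa_\nu$ & Bound\\
\midrule
5 & 20 & 4 & 2.78 & 7.9 & 3.39\\
15 & 35 & 8 & 2.31 & 16.0 & 2.82\\
15 & 100 & 12 & 2.18 & 23.8 & 2.45\\
50 & 500 & 30 & 2.04 & 58.5 & 2.17\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Results on Student Critical Values}\label{app:student}

Assumption~\ref{as:level} is maintained in this appendix and the next. Let $G$ be the probability measure $du/(\pi u\sqrt{u-1})$ on $(1,\infty)$. The formula of \citet{craig}, after the substitution $u=1/\sin^2\vartheta$, reads $2\Phi(-\sqrt w)=\int e^{-uw/2}\,dG(u)$ for $w\ge0$. Hence, for independent standard normal $\xi_0,\xi_1,\dots$ and finitely many $\lambda_j\ge0$,
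\begin{equation}\label{eq:craig}
\Prob\Big(\xi_0^2>\sum_j\lambda_j\xi_j^2\Big)=\int\prod_j(1+u\lambda_j)^{-1/2}\,dG(u)~.
\end{equation}
In the same way, $x(\nu)=c_\nu^2/\nu$ is the unique solution of
\begin{equation}\label{eq:level}
\int(1+ux)^{-\nu/2}\,dG(u)=\alpha~.
\end{equation}
The integral decreases from one to zero in each of $x$ and $\nu$, with negative partial derivatives. So $x(\cdot)$ is a smooth decreasing bijection of $(0,\infty)$. Define
\[
B=-\frac{\nu x'(\nu)}{x(\nu)}~,\quad\gamma=\frac{B-1}{x}~,\quad\delta=1-\gamma~,\quad C=\frac{c_\nu^2}{B}=\frac{c_\nu^2}{1+\gamma x}~,\quad f(\lambda)=\frac{\lambda}{1+\gamma\lambda}~.
\]
All of these depend on $\nu$.

\begin{lemma}[Convexity]\label{lem:convex}
The function $\nu\mapsto1/x(\nu)$ is convex on $(0,\infty)$. If $\nu\ge1$, then $0<\gamma<1$ and $C\delta\ge1$.
\end{lemma}

\begin{proof}
Put $L=\log(1+x)$, $y=1-e^{-L}$ and $b(s)=s/(1-e^{-s})-1$. The function $b$ is increasing, and for $s>0$,
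\begin{equation}\label{eq:b}
b(s)\ge\frac s2~,\qquad(1-e^{-s})b'(s)=s-b(s)\le b(s)~,\qquad sb'(s)-b(s)=1-\frac{(s/2)^2}{\sinh^2(s/2)}\le\frac{s^2}{12}~.
\end{equation}
These follow from $1+b(s)=s/2+(s/2)\coth(s/2)$ and $\sinh w\le we^{w^2/6}$.

\medskip\noindent\emph{Step 1. A formula for $B$.} Implicit differentiation of \eqref{eq:level} gives
\[
B=\frac{\int\log(1+ux)\,(1+ux)^{-\nu/2}\,dG(u)}{\int ux\,(1+ux)^{-\nu/2-1}\,dG(u)}~.
\]
Substitute $1+ux=e^{L+s}$. Let $\zeta$ have density $p(s)\propto e^{-\nu s/2}(e^s-1)^{-1/2}$ on $(0,\infty)$, and put $Z=L+\zeta$. The substitution yields
\[
B=1+\beta~,\qquad\beta=\E b(Z)>0~.
\]

\medskip\noindent\emph{Step 2. Three comparisons.} The variable $\log(1+t_\nu^2/\nu)$ has density proportional to $e^{-\nu s/2}(1-e^{-s})^{-1/2}$, and $L$ is its upper $\alpha$ quantile. Its likelihood ratio with respect to $\chi_1^2/\nu$ is increasing. Therefore
\begin{equation}\label{eq:L}
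L\ge z^2/\nu\ge3/\nu~.
\end{equation}
The likelihood ratio of $\zeta$ with respect to $\chi_1^2/(\nu+\frac12)$ is proportional to $\{s/\sinh(s/2)\}^{1/2}$, which is decreasing. Therefore
\begin{equation}\label{eq:zeta}
\E\zeta^2\le\frac3{\nu^2}~,\qquad\E e^{\zeta/2}\le\Big(\frac{2\nu+1}{2\nu-1}\Big)^{1/2}\quad\text{if }\nu>\tfrac12~.
\end{equation}
Finally, the derivative of $s\{b(L+s)-\beta\}p(s)$ integrates to zero, and $-sp'(s)/p(s)=\{\nu s+1+b(s)\}/2$. Since increasing functions of $\zeta$ have nonnegative covariance,
\begin{equation}\label{eq:cov}
\E[\zeta b'(Z)]=\frac\nu2\Cov(b(Z),\zeta)+\frac12\Cov(b(Z),b(\zeta))\ge\frac\nu2\Cov(b(Z),\zeta)~.
\end{equation}

\medskip\noindent\emph{Step 3. The second derivative.} Since $(1/x)'=B/(\nu x)$, we have $\nu^2x\,(1/x)''=B\beta+\nu\,dB/d\nu$. Also $dL/d\nu=-By/\nu$, so
\[
\nu\,\frac{dB}{d\nu}=-By\,\E b'(Z)-\frac\nu2\Cov(b(Z),\zeta)~.
\]
By \eqref{eq:cov} and $\zeta=Z-L$,
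\[
\nu^2x\,(1/x)''\ge\beta^2-(By-L)\,\E b'(Z)-\E[Zb'(Z)-b(Z)]~.
\]
Here $By-L=y\{\beta-b(L)\}\ge0$. Moreover $y\le1-e^{-Z}$, so \eqref{eq:b} gives $y\,\E b'(Z)\le\beta$. The right side is therefore at least
\[
\beta\,b(L)-\frac{\E Z^2}{12}\ge\frac{3L\,\E Z-\E Z^2}{12}=\frac{2L^2+L\,\E\zeta-\E\zeta^2}{12}~.
\]
This is positive by \eqref{eq:L} and \eqref{eq:zeta}.

\medskip\noindent\emph{Step 4. The inequality $C\delta\ge1$.} Since $C\delta=\nu(1+x-B)/B$, it suffices to show $B\le e^L\nu/(\nu+1)$. From $1+b(s)\le e^{s/2}$ we get $B\le e^{L/2}\E e^{\zeta/2}$. By \eqref{eq:L} and \eqref{eq:zeta}, it is then enough that
\[
2\log(1+w)+\log\frac{2+w}{2-w}\le3w\qquad\text{for }w=1/\nu\in(0,1]~.
\]
Both sides vanish at zero. The left side has derivative $2/(1+w)+4/(4-w^2)\le(2-w)+(1+w^2/3)\le3$. This proves $C\delta\ge1$, and hence $\gamma<1$. Lastly, $\gamma=\beta/x>0$.
\end{proof}

\begin{lemma}[A trace criterion]\label{lem:trace}
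Consider finitely many triples $\lambda_j\ge0$, $e_j\ge0$, $\nu_j\ge1$. Let $f_j$ and $C_j$ correspond to $\nu_j$. If $\sum_je_jf_j(\lambda_j)/C_j\ge1$, then
\[
\int\prod_j(1+u\lambda_j)^{-e_j/2}\,dG(u)\le\alpha~.
\]
\end{lemma}

\begin{proof}
Discard the terms with $\lambda_j=0$, and define $m_j$ by $x(m_j)=\lambda_j$. At any $\nu$, the function $1/x$ has slope $1/C$ and tangent line $m\mapsto m/C-\gamma$. Convexity gives $1/\lambda_j\ge m_j/C_j-\gamma_j$, that is, $1/m_j\ge f_j(\lambda_j)/C_j$. So there are $p_j\in[0,e_j/m_j]$ summing to one. The weighted arithmetic--geometric mean inequality gives
\[
\prod_j(1+u\lambda_j)^{-e_j/2}\le\prod_j(1+u\lambda_j)^{-p_jm_j/2}\le\sum_jp_j(1+u\lambda_j)^{-m_j/2}~.
\]
By \eqref{eq:level}, the last expression integrates to $\alpha$.
\end{proof}

\section{Proofs of the Main Inequalities}\label{app:main}

\begin{lemma}[Diagonal bracketing]\label{lem:bracket}
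Let $P=P_0-bb'$ be symmetric and positive definite. Suppose $\eta_0,\eta_1\ge0$ satisfy $|(P_0)_{kl}|\le\eta_0$ for $k\ne l$, and $b_k^2\le\eta_1$ for all $k$. Then there is a positive diagonal matrix $D$ with
\[
\frac{D}{1+(\eta_0+\eta_1)\tr D}\preceq P_0^{-1}\preceq P^{-1}\preceq D~.
\]
\end{lemma}

\begin{proof}
Let $D=\diag(d_k)$ minimize $\tau=\tr D$ over diagonal matrices with $D\succeq P^{-1}$. This is the dual of the semidefinite relaxation used by \citet{gw}. The minimum exists by compactness, and the program is strictly feasible. Strong duality and complementary slackness \citep{vb} give a matrix $X\succeq0$ with unit diagonal such that $(D-P^{-1})X=0$. Thus $PDX=X$ and $|X_{kl}|\le1$. The $k$th diagonal entry of this identity gives
\[
\sum_l(P_0)_{kl}d_lX_{kl}=1+\sum_lb_kb_ld_lX_{kl}\le1+\eta_1\tau~.
\]
Fix a vector $w$, and write $o_{kl}=(w_k^2+w_l^2)/2$. Multiply by $d_kw_k^2$, sum over $k$ and symmetrize:
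\begin{equation}\label{eq:br1}
\sum_{k,l}d_kd_l(P_0)_{kl}X_{kl}o_{kl}\le(1+\eta_1\tau)\,w'Dw~.
\end{equation}
Next, $|w_kw_l-X_{kl}o_{kl}|\le o_{kl}-X_{kl}w_kw_l$, because $(o_{kl}\mp w_kw_l)(1\pm X_{kl})\ge0$. Both sides vanish when $k=l$. Therefore
\begin{equation}\label{eq:br2}
\sum_{k,l}d_kd_l(P_0)_{kl}(w_kw_l-X_{kl}o_{kl})\le\eta_0\big(\tau\,w'Dw-w'DXDw\big)\le\eta_0\tau\,w'Dw~.
\end{equation}
Adding \eqref{eq:br1} and \eqref{eq:br2} gives $DP_0D\preceq\{1+(\eta_0+\eta_1)\tau\}D$. This is equivalent to the first inequality of the lemma. The second follows from $P\preceq P_0$, and the third holds by construction.
\end{proof}

\begin{lemma}[The trace inequality]\label{lem:matrix}
Fix $\nu\ge1$ and write $c=c_\nu$. Let $A\succeq0$ have diagonal entries $\sigma_k>0$, let $a_k^2\le\sigma_k$, and let $0<p\le1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $|A_{kl}|\le\sqrt{\sigma_k\sigma_l}/\nu$ for $k\ne l$;
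\item[(b)] $p=1$, and $|c^2A_{kl}-a_ka_l|\le(1+x)\sqrt{\sigma_k\sigma_l}$ for $k\ne l$.
\end{enumerate}
Suppose $N=c^2A-aa'/p$ has eigenvalue $-1$. Its other eigenvalues $\lambda_j$ are nonnegative, and
\[
p\sum_jf(\lambda_j)+(1-p)\tr f(c^2A)\ge pC~.
\]
\end{lemma}

\begin{proof}
A rank-one perturbation of a positive semidefinite matrix has at most one negative eigenvalue, so $\lambda_j\ge0$.

\medskip\noindent\emph{Step 1. Normalization and bracketing.} Let $\Lambda=\diag(\sigma_k)$, $\bar A=\Lambda^{-1/2}A\Lambda^{-1/2}$, $\bar a=\Lambda^{-1/2}a$ and $\bar N=c^2\bar A-\bar a\bar a'/p$. Then $\bar A$ has unit diagonal and $|\bar a_k|\le1$. Since $\gamma<1$, the matrix
\[
P=\Lambda^{-1}+\gamma\bar N=\Lambda^{-1/2}(I+\gamma N)\Lambda^{-1/2}
\]
is positive definite. The matrix $P^{-1/2}\bar NP^{-1/2}$ is similar to $(I+\gamma N)^{-1}N$. Its eigenvalues are therefore $f(\lambda_j)$ and $f(-1)=-1/\delta$.

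Apply Lemma~\ref{lem:bracket}. In case (a), take $P_0=\Lambda^{-1}+\gamma c^2\bar A$, $\eta_0=\gamma x$ and $\eta_1=\gamma/p$. In case (b), take $P_0=P$, $\eta_0=\gamma(1+x)$ and $\eta_1=0$. Put $\tau=\tr D$, $s=\tau/p$ and $q=1+\gamma(1+x)s$. Since $\tau\le s$, in both cases
\begin{equation}\label{eq:bracket}
D/q\preceq P_0^{-1}\preceq P^{-1}\preceq D~.
\end{equation}

\medskip\noindent\emph{Step 2. Comparing eigenvalues.} Ostrowski's theorem \citep[Theorem 4.5.9]{hj} concerns a symmetric matrix $E$ and a nonsingular matrix $U$. It states that each ordered eigenvalue of $UEU'$ is the corresponding eigenvalue of $E$ times a number in $[\lambda_{\min}(UU'),\lambda_{\max}(UU')]$. Take $E=D^{1/2}\bar ND^{1/2}$ and $U=P^{-1/2}D^{-1/2}$. By \eqref{eq:bracket}, the multipliers lie in $[1/q,1]$.

It follows that $E$ has exactly one negative eigenvalue $-m$, and $m\ge1/\delta$. Since $\bar A\succeq0$, also $m\le\bar a'D\bar a/p\le s$. Thus
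\begin{equation}\label{eq:s}
s\ge1/\delta~.
\end{equation}
The other eigenvalues of $E$ sum to $\tr(D\bar N)+m\ge c^2\tau-s+1/\delta$. Hence
\[
\sum_jf(\lambda_j)\ge(c^2\tau-s+1/\delta)/q~.
\]
In case (a), \eqref{eq:bracket} also gives $\tr f(c^2A)=c^2\tr(P_0^{-1}\bar A)\ge c^2\tau/q$. In case (b) this term has coefficient zero. In both cases,
\[
\sum_jf(\lambda_j)+\frac{1-p}{p}\tr f(c^2A)\ge\frac{(c^2-1)s+1/\delta}{q}~.
\]

\medskip\noindent\emph{Step 3. Conclusion.} Using $c^2=C(1+\gamma x)$,
\[
(c^2-1)s+1/\delta-Cq=(C\delta-1)(s-1/\delta)~.
\]
This is nonnegative by Lemma~\ref{lem:convex} and \eqref{eq:s}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sum}]
I treat Theorem~\ref{thm:main} as the case of a single set $s$.

\medskip\noindent\emph{Step 1. Reduction to scalar coordinates.} In distribution, $\varepsilon_i=R_i\xi_i$, where $\xi_i$ is standard normal and $R_iR_i'=\Sigma_i$. After multiplying $R_i$ on the right by an orthogonal matrix, we may assume that $R_i'A_{ii}R_i$ is diagonal. Collect the coordinates of set $s$ in $\xi_s$. Then $\hth-\theta=\sum_sa_s'\xi_s$ and $\hV_s=\xi_s'A_s\xi_s$ for suitable $a_s$ and $A_s\succeq0$.

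Conservativeness gives $a_{s,k}^2\le(A_s)_{kk}$. A coordinate with $(A_s)_{kk}=0$ thus enters neither expression, and I delete it. For distinct coordinates of the same cluster, $(A_s)_{kl}=0$. For coordinates of different clusters, apply Definition~\ref{def:coh}, or \eqref{eq:weak}, to the corresponding columns of $R_i$ and $R_j$. This shows that $(A_s,a_s)$ satisfies the entrywise bound in (a), or in (b), of Lemma~\ref{lem:matrix}. Sets with $a_s=0$ may be discarded, since this can only increase the probability to be bounded.

Write $K_s=c_{\nu_s}^2A_s$. Let $K$ be the block-diagonal matrix of the $K_s$, and let $a$ stack the $a_s$. Non-coverage is the event $\xi'(K-aa')\xi<0$. If $K-aa'\succeq0$, it has probability zero. Otherwise, multiply all errors by a constant so that the only negative eigenvalue is $-1$. Call the other eigenvalues $\lambda_j$. The non-coverage probability is then \eqref{eq:craig}.

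\medskip\noindent\emph{Step 2. Separating the sets.} For $u\ge1$, define $J_s(u)=\det(I+uK_s)$ and $F_s(u)=u\,a_s'(I+uK_s)^{-1}a_s$. The rank-one determinant formula gives
\begin{equation}\label{eq:det}
(1-u)\prod_j(1+u\lambda_j)=\Big\{1-\sum_sF_s(u)\Big\}\prod_sJ_s(u)~.
\end{equation}
Setting $u=1$ shows that the positive numbers $p_s=F_s(1)$ sum to one. The same formula shows that $K_s-a_sa_s'/p_s$ has eigenvalue $-1$. Call its other eigenvalues $\lambda_{sj}$, and put $Q_s(u)=\prod_j(1+u\lambda_{sj})$. Then
\[
(1-u)Q_s(u)=\{1-F_s(u)/p_s\}J_s(u)~.
\]
Substitute this into \eqref{eq:det}. For $u>1$, the arithmetic--geometric mean inequality gives
\[
\prod_j(1+u\lambda_j)=\Big\{\sum_sp_s\frac{Q_s(u)}{J_s(u)}\Big\}\prod_sJ_s(u)\ge\prod_sQ_s(u)^{p_s}J_s(u)^{1-p_s}~.
\]

\medskip\noindent\emph{Step 3. Conclusion.} The last product has the form treated in Lemma~\ref{lem:trace}. Each $\lambda_{sj}$ has exponent $p_s$, and each eigenvalue of $K_s$ has exponent $1-p_s$. Attach $\nu_s$ to all of them. By Lemma~\ref{lem:matrix},
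\[
\sum_s\frac1{C_s}\Big\{p_s\sum_jf_s(\lambda_{sj})+(1-p_s)\tr f_s(K_s)\Big\}\ge\sum_sp_s=1~.
\]
When there is one set, $p_s=1$, so case (b) is available. Lemma~\ref{lem:trace} now bounds \eqref{eq:craig} by $\alpha$.
\end{proof}

\section{Proofs of the Remaining Results}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let $M=I-\one\one'/n_1$, let $\iota_1$ be the first unit vector, and let $\xi,\xi'$ be independent standard normal variables. Give $\Delta_{11}$ the error $\xi$. Give one control's vector $(\Delta_{kj})_j$ the error $n_0\sigma\xi'M\iota_1$, where $\sigma^2=1-c^{-2}$. This is possible because long differences with distinct end dates are linearly independent. Set all other errors to zero.

Then $\hth-\theta=\xi/n_1$, $s_0^2=0$ and $s_1^2/n_1=(\xi-\sigma\xi')^2/n_1^2$. Non-coverage occurs when $|1-\sigma\xi'/\xi|<1/c$. Since $\xi'/\xi$ is standard Cauchy, this has probability
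\[
\frac1\pi\Big(\arctan\frac{1+1/c}{\sigma}-\arctan\frac{1-1/c}{\sigma}\Big)=\frac1\pi\arcsin\frac1c~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take the mean of $\nu+1$ scalar observations and its usual variance estimator, which is conservative and has coherence $1/\nu$. Equal variances give (i).

For (ii), I use the configuration of \citet{bs}: $m$ variances equal one and the rest equal zero. Non-coverage is the event $(\sum_{i\le m}\xi_i)^2>R\sum_{i\le m}\xi_i^2$, where $R=(\nu+1)c_\nu^2/(\nu+c_\nu^2)$. For fixed $m>3$, as $\nu\to\infty$, we have $R\to z^2$ and the probability tends to
\[
\Prob\Big(|t_{m-1}|>z\sqrt{\tfrac{m-1}{m-z^2}}\Big)=\alpha+\frac{z(3-z^2)\Phi'(z)}{2m}+O(m^{-2})~.
\]
The expansion uses $\Prob(|t_k|>w)=2\Phi(-w)+(w^3+w)\Phi'(w)/(2k)+O(k^{-2})$. If $0<z^2<3$, the limit exceeds $\alpha$ for a large enough fixed $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
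\emph{Step 1. Existence.} The linear map that sends a block-diagonal $W$ to the block-diagonal part of $4\nu^2HWH$ preserves positive semidefiniteness. For $W\succeq0$, its output has trace $4\nu^2\sum_i\tr(W_{ii}H_{ii})\le4\nu^2h\tr W$. So the iteration converges to a solution $W\succeq0$ of \eqref{eq:W}, and
\begin{equation}\label{eq:trW}
\tr W\le(1-4\nu^2h)^{-1}\sum_iv_i'v_i~.
\end{equation}

\medskip\noindent\emph{Step 2. Coverage.} Put $\epsilon=1/(2\nu)$, and use the semi-inner product $u'Ww$ with seminorm $\|\cdot\|_W$. If $u$ is supported on cluster $i$, then \eqref{eq:W} gives $\|Hu\|_W\le\epsilon\|u\|_W$ and $|v_i'u|\le\|u\|_W$. Thus
\begin{equation}\label{eq:norms}
(1-\epsilon)\|u\|_W\le\|(I-H)u\|_W\le(1+\epsilon)\|u\|_W~.
\end{equation}
Since $A=(1-\epsilon)^{-2}(I-H)W(I-H)$, the lower bound shows that $\hV$ is conservative.

If $\|u\|_W=0$, then $Au=0$. Otherwise the $W$-angle between $u$ and $(I-H)u$ is at most $\arcsin\epsilon\le\pi/6$. Vectors supported on different clusters are $W$-orthogonal. So the cosine of the angle between their images under $I-H$ is at most $\sin(2\arcsin\epsilon)\le1/\nu$ in absolute value. Theorem~\ref{thm:main} applies.

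\medskip\noindent\emph{Step 3. Length.} By \eqref{eq:norms}, $A_{ii}\preceq\{(1+\epsilon)/(1-\epsilon)\}^2W_{ii}$. Also
\[
\sum_i\tr(W_{ii}\Sigma_i)\le\Var(\hth)+r\sigma^2\Big(\tr W-\sum_iv_i'v_i\Big)~.
\]
Combining this with \eqref{eq:trW} and $\Var(\hth)\ge\sigma^2\sum_iv_i'v_i$ gives \eqref{eq:length}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cohort}]
The entries of $\ell_s$ sum to zero, so the scores in cohort $s$ have a common mean. Hence $\hV_s=\widehat\sigma_s^2/n_s$ is a quadratic variance estimator. Here $v_i=\ell_s/n_s$, $A_{ii}=v_iv_i'$ and $A_{ij}=-v_iv_j'/(n_s-1)$. Apply Theorem~\ref{thm:sum} with $\nu_s=n_s-1$. For sharpness, take $\Sigma_i=I$ in cohort $s$ and $\Sigma_i=0$ elsewhere. Then $(\hth-\theta)/\hV_s^{1/2}$ has the $t_{n_s-1}$ distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Write $c=c_\nu$, $x=c^2/\nu$ and $\kappa=\kappa_\nu$. Since $\nu\ge2$ and $c^2\ge3$,
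\begin{equation}\label{eq:kappa}
\kappa\ge1~,\qquad c^4/\kappa+1=(1+x)^2~,\qquad c^2/\kappa=(2+x)/\nu\le1+x~.
\end{equation}
Treat the scalar $\Delta_{jj}$ as the data of treated cluster $j$, and the vector $(\Delta_{kj})_j$ as the data of control $k$. Under Assumption~\ref{as:ddd} and the common mean effect, $\hth$ is unbiased and the means cancel from $\hV$.

Let $M=I-\one\one'/n_1$ and $\omega=1/\{n_1(n_1-1)\}$, and let $\iota_j$ be the $j$th unit vector. Then $v_j=1/n_1$ and $v_k=-\one/(n_0n_1)$. For treated $j\ne j'$ and controls $k\ne k'$, expanding \eqref{eq:singleV} gives
\begin{gather*}
A_{jj}=\frac1{n_1^2}~,\qquad A_{jj'}=-\frac1{n_1^2(n_1-1)}~,\qquad A_{jk}=-\frac{\omega}{n_0}\,\iota_j'M~,\\
A_{kk}=v_kv_k'+\frac{\kappa\omega}{n_0^2}M~,\qquad A_{kk'}=-\frac{v_kv_k'}{n_0-1}+\Big(1-\frac{\kappa-1}{n_0-1}\Big)\frac{\omega}{n_0^2}M~.
\end{gather*}
So $\hV$ is conservative. I check \eqref{eq:weak} for each type of pair, with test vectors of unit seminorm. For a control vector $w$, put $p_w=|v_k'w|$ and $q_w=(\kappa\omega\,w'Mw)^{1/2}/n_0$. Then $p_w^2+q_w^2=\|w\|_k^2=1$.

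For two treated clusters, the left side of \eqref{eq:weak} is $c^2/(n_1-1)+1\le1+x$.

For a treated cluster and a control, use $\iota_j'M\iota_j=(n_1-1)/n_1$ and the Cauchy--Schwarz inequality. The left side is at most
\[
c^2q_w/\sqrt\kappa+p_w\le(c^4/\kappa+1)^{1/2}=1+x~.
\]

For two controls, the left side is at most
\[
\Big(1+\frac{c^2}{n_0-1}\Big)p_up_w+c^2\max\Big\{\frac1\kappa,\frac1{n_0-1}\Big\}q_uq_w\le(1+x)(p_up_w+q_uq_w)\le1+x~,
\]
by \eqref{eq:kappa}. Theorem~\ref{thm:main} gives the coverage statement.

Finally, let $\Gamma_k$ be the covariance matrix of $(\Delta_{kj})_j$. Then
\[
\E\hV-\Var(\hth)=\frac{\kappa\omega}{n_0^2}\sum_k\tr(M\Gamma_k)\le\frac{\kappa r\sigma^2}{n_0(n_1-1)}~.
\]
Since $\Var(\hth)\ge\sigma^2/n_1$, this proves \eqref{eq:singlelength}.
\end{proof}

\end{document}
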